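\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\pb}{\overline{p}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Uniform MSE Reduction to Estimate an Average Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the parameter is scalar, improving on the standard consistent estimator is thought to involve a trade-off: a lower mean-squared error (MSE) somewhere requires a higher one elsewhere. We show that this trade-off can be avoided for the average treatment effect in a stratified design with unknown propensity scores and unrestricted effects. With normal outcomes, the propensity score estimator is inadmissible under an overlap bound as soon as there are two strata, and admissible otherwise. With $S$ strata of size $n\geq 4$, we construct an estimator that has a lower MSE at every parameter value. Its relative gain is at least of order $1/[(1+H^2)(1+S\eps^4)]$, where $H$ is the dispersion of the effects and $\eps$ is the error of an arbitrary guess of the propensity scores. For $H\geq 1$, no estimator that never loses can guarantee a larger order. Without a guess, a non-vanishing gain is available if the scores take at most $n/2-1$ values, and this threshold is sharp.
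\end{abstract}

\section{Introduction}

We study whether the usual estimator of a scalar treatment effect can be improved at no cost. \cite{dcdh} combine a consistent estimator $\bh_C$ with a less variable but possibly inconsistent estimator $\bh_E$, by minimizing an estimate of the MSE. Relative to $\bh_C$, their estimator gains up to 53\% of the difference between the two variances, and loses up to 25\% of it. Some loss is unavoidable in their limit experiment, which is normal with a non-random covariance matrix, because $\bh_C$ is admissible there.

\medskip
We revisit their first example. The parameter is the average treatment effect (ATE) in a stratified design. $\bh_C$ is the propensity score estimator of \cite{hir}, which in this design averages the strata's differences in means, and $\bh_E$ is the strata fixed effects estimator. The number of treated units in each stratum is random, and so is the precision of each difference in means. The normal approximation discards this randomness. We show that it can be used, even though its distribution is unknown and may be related to the treatment effects in any way.

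\medskip
Our first result says when $\bh_C$ is admissible with normal outcomes. If the propensity scores are known to lie in $[\eta,1-\eta]$ for some $\eta>0$, however small, two strata are enough for an explicit estimator to have a strictly lower MSE at all parameter values. With one stratum, or without an overlap bound, $\bh_C$ is admissible.

\medskip
Our main result gives the size of the improvement with $S$ strata of size $n$. The researcher supplies a guess of the propensity scores, for instance the probabilities in a protocol that may not have been followed. Our estimator beats $\bh_C$ in finite samples, no matter how wrong the guess is. If the root mean squared error of the guess is $O(S^{-1/4})$ and the dispersion of the effects is bounded, the MSE falls by a fraction that stays away from zero as $S\to\infty$. We prove a matching upper bound on the gain that any estimator can guarantee without ever losing. The rate $S^{-1/4}$ remains necessary under constant effects. Thus, a conjecture about treatment assignment can be exploited to first order for free, while a conjecture about mean outcomes alone cannot.

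\medskip
We give two extensions. First, the guess can be dispensed with if the propensity scores take at most $n/2-1$ distinct values, but not if they are drawn from a distribution with more support points. Second, we allow for an unknown variance and for non-normal outcomes. In the latter case, if the effects are bounded, a simple weighted average of $\bh_C$ and $\bh_E$ has no asymptotic loss, and recovers up to 81\% of the variance advantage of $\bh_E$ in a balanced experiment.

\medskip
Uniform improvements from combining estimators are known for parameters of dimension three or more \citep{green,hansen,cheng}, following \cite{stein56}. For a scalar, the literature has studied how best to trade gains against losses \citep{bickel,dcdh,aks}, or how sensitive conclusions are to the bias \citep{lbd}. That a random design can make an estimator of a scalar inadmissible is the ancillarity paradox of \cite{brown90}, which has an antecedent in \cite{berger}. \cite{spiess} obtains such a result for a treatment coefficient. These improvements use knowledge of the design's distribution: the regressors have a known mean in \cite{brown90}, and the treatment is independent of the controls in \cite{spiess}. Closest to our design, \cite{ah} show that with many small strata, full stratification can be improved upon if the propensity score is known not to vary across them. This contrasts with its efficiency when strata are large \citep{hahn}; see also \cite{rr}. \cite{lmr} study the asymptotic inadmissibility of double machine learning estimators in a different model, where the issue is their bias.

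\medskip
We are not aware of an earlier proof that $\bh_C$ is inadmissible when the propensity scores are unknown, or of earlier bounds on the gain that is then available at no cost. Several of our tools are classical. We use the integration by parts of \cite{stein81}, the method of \cite{blyth}, the argument behind the van Trees inequality \citep{gl}, and the geometry of moment spaces \citep{ks}. Lemma \ref{lem:boxes} is of the type studied by \cite{brown75}, who seeks improvements that hold for a whole set of loss weights.

\medskip
The model and the two main theorems are in Section 2, and the extensions are in Section 3. All proofs are collected in Section 4.

\section{Set up and main results}

There are $S$ strata, and stratum $s$ has $n_s\geq 3$ units. We observe each unit's treatment $D_{si}\in\{0,1\}$ and outcome $Y_{si}$. Let $N_s=\sum_i D_{si}$ and $N=(N_1,\dots,N_S)$.

\begin{hyp}\label{hyp:setup} (Set-up)
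\begin{enumerate}
\item Treatments are independent across strata. In stratum $s$, they are i.i.d.\ Bernoulli$(e_s)$ variables conditioned on $1\leq N_s\leq n_s-1$.
\item $Y_{si}=\theta_{s1}D_{si}+\theta_{s0}(1-D_{si})+u_{si}$, where the $u_{si}$ are i.i.d.\ $\mathcal{N}(0,1)$ and independent of the treatments.
\item The unknown parameters are $\theta\in\R^{2S}$ and $e\in[\eta,1-\eta]^S$, for a given $\eta\in(0,1/2)$.
\end{enumerate}
\end{hyp}

The conditioning in Point 1 corresponds to dropping strata that lack a treated or a control unit, and conditioning on the set of strata kept. Let $\tau_s=\theta_{s1}-\theta_{s0}$ and $w_s=n_s/\sum_{s'}n_{s'}$. Let $M_s=(M_{s1},M_{s0})$ be the mean outcomes of the treated and control units of stratum $s$, and let $X_s=M_{s1}-M_{s0}$. The ATE and its propensity score estimator are
$$\beta_0=\sum_s w_s\tau_s,\qquad \bh_C=\sum_s w_sX_s.$$
The relative gain of an estimator $\bh$ is
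$$G(\bh;\theta,e)=1-\frac{\MSE(\bh)}{\MSE(\bh_C)},\qquad \MSE(\bh)=E_{\theta,e}\big[(\bh-\beta_0)^2\big].$$
We call $\bh$ \emph{safe} if $G(\bh;\theta,e)\geq 0$ for all $(\theta,e)$. A sequence of estimators is \emph{asymptotically safe} if $\liminf_{S\to\infty}\inf_{\theta,e}G(\bh;\theta,e)\geq0$.

\begin{thm}\label{thm:adm} (Admissibility of $\bh_C$)

Let Assumption \ref{hyp:setup} hold.
\begin{enumerate}
\item If $S\geq 2$, there is an estimator $\bh$ such that $G(\bh;\theta,e)>0$ for all $(\theta,e)$.
\item If $S=1$, $\bh_C$ is admissible.
\item If $e$ is instead allowed to range over $(0,1)^S$, $\bh_C$ is admissible for every $S$.
\end{enumerate}
\end{thm}

Point 1 places no restriction on $\theta$, so the improvement does not come from bounds on the ATE. Points 1 and 3 together show that admissibility is decided by overlap, although neither $\beta_0$ nor $\bh_C$ involves $e$, and although $\MSE(\bh_C)$ is bounded over $(0,1)^S$.

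\medskip
We turn to the size of the gain. From now on, $n_s=n\geq4$ for all $s$ and $S\geq 4$, except where Theorem \ref{thm:adm} is concerned. The letters $c$ and $C$ denote positive constants that depend only on $(n,\eta)$ and may change from line to line. For a scalar $e$, let $P_e$ be the law of $N_s$ when $e_s=e$, and write $P_e\psi=\sum_{j=1}^{n-1}P_e(j)\psi(j)$. Let $v(j)=1/j+1/(n-j)\in[4/n,2]$ be the variance of $X_s$ given $N_s=j$. Our construction relies on the set
$$\Psi=\Big\{\psi:\{1,\dots,n-1\}\to\R\;:\;\max_j|\psi(j)|=1,\ \ P_e\psi\geq0\text{ for all }e\in(0,1)\Big\}.$$
In terms of the odds $y=e/(1-e)$,
\begin{equation}\label{eq:Q}
P_e\psi=\frac{y\,Q_\psi(y)}{\sum_{j=1}^{n-1}\binom nj y^j},\qquad Q_\psi(y)=\sum_{j=1}^{n-1}\binom nj\psi(j)y^{j-1}.
\end{equation}
Up to scale, $\Psi$ is therefore the set of non-zero polynomials of degree at most $n-2$ that are non-negative on $(0,\infty)$.

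\medskip
Let $\Yt_s=(\Yt_{s1},\Yt_{s0})$ be the outcomes of the first treated unit and the first control unit of stratum $s$, and let $\Xt_s=\Yt_{s1}-\Yt_{s0}$. Unlike $X_s$, these variables are independent of $N$.

\begin{definition}\label{def:est} (The corrected estimator)

Take $\psi_1,\dots,\psi_S\in\Psi$. Let $\overline{x}$ be the average of the $\Xt_s$, let $R^2=1+S^{-1}\sum_s(\Xt_s-\overline x)^2$, and let $\kappa(z)=z/\sqrt{1+z^2}$. Define
$$T=\sum_s\psi_s(N_s),\qquad \ph=\frac1{1+T^2/S},\qquad \gamma_1=\frac{\ph}{R}\sum_s\psi_s(N_s)\,\kappa\Big(\frac{\Xt_s-\overline x}{R}\Big).$$
Form $\lfloor S/4\rfloor$ disjoint blocks of four strata. In a block $(s_1,\dots,s_4)$, let $\mathcal{E}_i$ be the event that $N_{s_i}=1$ and the three other counts equal 2. Let $\gamma_2$ be the average over blocks of
$$\sum_{i=1}^3\ind{\mathcal E_i}\,f_i\Big(\frac{(\Xt_{s_1}-\Xt_{s_4},\;\Xt_{s_2}-\Xt_{s_4},\;\Xt_{s_3}-\Xt_{s_4})}{v(1)-v(2)}\Big),$$
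where $f_1,f_2,f_3$ are the explicit functions of Lemma \ref{lem:boxes} for $\delta=\min_{j,\,e\in[\eta,1-\eta]}P_e(j)^4$. The estimator is
$$\bh_C-\frac{\lambda\gamma_1+\gamma_2}{2S},$$
where $\lambda>0$ is a small constant that depends only on $(n,\eta)$. Given a guess $g\in[\eta,1-\eta]^S$ of $e$, we denote by $\bh_g$ the estimator obtained with $Q_{\psi_s}(y)\propto\big(y-g_s/(1-g_s)\big)^2$.
\end{definition}

The term $\gamma_1$ acts as a control variate for $\bh_C$. It is biased if the guess is wrong. But each $\psi_s(N_s)$ has a non-negative mean and $|\kappa|\leq1$, so the mean of the sum in $\gamma_1$ is at most $E(T)$ in absolute value. The weight $\ph$ has the same form as that of \cite{dcdh}, with the estimated bias replaced by an estimated \emph{upper bound} on the bias, computed from the treatments alone. Used by itself, $\gamma_1$ may produce a relative loss of order $1/S$, which $\gamma_2$ offsets.\footnote{The estimator depends on the ordering of the units. Averaging it over orderings removes this dependence and cannot increase its MSE.}

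\medskip
We measure the dispersion of the effects and the error of the guess by
$$H(\theta)=\Big[\frac1S\sum_s(\tau_s-\beta_0)^2\Big]^{1/2},\qquad \rho(e)=\Big[\frac1S\sum_s(e_s-g_s)^2\Big]^{1/2}.$$

\begin{thm}\label{thm:main} (The gain available at no cost)

Let Assumption \ref{hyp:setup} hold, with $n_s=n\geq 4$ and $S\geq4$.
\begin{enumerate}
\item For all $g$, $\theta$ and $e$,
$$G(\bh_g;\theta,e)\geq\frac{c}{\big(1+H(\theta)^2\big)\big(1+S\rho(e)^4\big)}.$$
\item For all $g$, every safe estimator $\bh$, every $\overline H\geq1$ and every $\eps\in[0,1]$,
$$\inf_{H(\theta)\leq\overline H,\ \rho(e)\leq\eps}G(\bh;\theta,e)\leq\frac{C}{\big(1+\overline H^2\big)\big(1+S\eps^4\big)}.$$
\item Let $\bh$ be asymptotically safe, and let $\eps_S\leq1$ satisfy $S\eps_S^4\to\infty$. For any sequence of guesses and any sequence $\theta^S\in\R^{2S}$,
$$\inf_{\rho(e)\leq\eps_S}G(\bh;\theta^S,e)\to0.$$
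\end{enumerate}
\end{thm}

By Point 1, $\bh_g$ strictly dominates $\bh_C$ in finite samples. Its gain is of first order when $\rho(e)=O(S^{-1/4})$, even if the effects are heterogeneous. Point 2 shows that $\bh_g$, which uses neither $\overline H$ nor $\eps$, guarantees the best possible order of gain on all those sets at once. With $\eps=1$, the guess is uninformative and that order is $1/(S\overline H^2)$. These statements concern orders of magnitude. We have not optimized the constants, and the value of $c$ given by the proof is small.

\medskip
In Point 3, $\theta^S$ may have constant effects, and $\bh$ may be designed with that very $\theta^S$ in mind. Hence the assumption that motivates the fixed effects estimator does not by itself deliver a free first-order gain. For that assumption, the trade-off found by \cite{dcdh} persists with many strata.

\section{Extensions}

\subsection{Estimation without a guess of the propensity scores}

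The functions $\psi_s$ can be learned from the data. Draw $\lfloor S/2\rfloor$ pilot strata at random, and let $\widehat\psi$ minimize $\sum_{s\text{ pilot}}\psi(N_s)$ over the compact set $\Psi$. Compute $\gamma_1$ and $\gamma_2$ on the other strata only, with $\psi_s=\widehat\psi$, and let $\bh_A=\bh_C-(\lambda\gamma_1+\gamma_2)/(2S)$.

\begin{thm}\label{thm:noguess} (A threshold on the number of propensity scores)

Let Assumption \ref{hyp:setup} hold, with $n_s=n\geq4$ and $S\geq8$.
\begin{enumerate}
\item $G(\bh_A;\theta,e)>0$ for all $(\theta,e)$. If $e_1,\dots,e_S$ take at most $n/2-1$ distinct values, then $G(\bh_A;\theta,e)\geq c/(1+H(\theta)^2)$.
\item Let $e_1,e_2,\dots$ be i.i.d.\ draws from a distribution $F$ on $[\eta,1-\eta]$ that has more than $n/2-1$ support points in $(\eta,1-\eta)$. For every asymptotically safe $\bh$ and every non-random sequence $\theta^S$, $G(\bh;\theta^S,e)\to0$ in probability.
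\end{enumerate}
\end{thm}

In Point 1, the researcher knows neither the values of the scores, nor which strata share them, nor whether there are few of them. The threshold arises because $n/2-1$ is the largest number of double roots that a polynomial of degree $n-2$ can have. Up to it, the treatment counts can reveal that the scores are concentrated on a few values. Beyond it, their distribution is also compatible with diffuse scores.

\subsection{Unknown variance and non-normal outcomes}

Not knowing the variance costs one stratum.

\begin{prop}\label{prop:sigma}
Let Assumption \ref{hyp:setup} hold, except that the $u_{si}$ have an unknown variance $\sigma^2>0$. Then Point 1 of Theorem \ref{thm:adm} holds if $S\geq3$. If $n_s=n\geq4$ and $S\geq5$, there is an estimator whose relative gain is at least $c\sigma^2/[(1+\sigma^2+H(\theta)^2)(1+S\rho(e)^4)]$ for all $(\theta,e,\sigma)$.
\end{prop}

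If the effects are bounded and asymptotic safety is enough, normality can be dropped and the estimator becomes much simpler. Let $\omega_s=N_s(n-N_s)$, so that the strata fixed effects estimator is $\bh_E=\sum_s\omega_sX_s/\sum_s\omega_s$. Let $\omega_*$ and $s_*^2$ be the mean and variance of $\omega_s$ when $e_s=1/2$.

\begin{hyp}\label{hyp:nonnormal} (Set-up without normality)

Assumption \ref{hyp:setup} holds with $n_s=n\geq4$, except that the independent errors $u_{si}$ have arbitrary distributions with mean zero and a common unknown variance $\sigma^2>0$. Moreover, $\max_s|\tau_s-\beta_0|\leq d\sigma$ for a given $d$.
\end{hyp}

Let $\lambda_d=\min\{1,8/(4+5nd^2)\}$, and define
$$\bh_W=\ph_W\bh_E+(1-\ph_W)\bh_C,\qquad \ph_W=\frac{\lambda_d}{1+T_W^2},\qquad T_W=\frac{\sum_s(\omega_*-\omega_s)}{s_*\sqrt S}.$$

\begin{prop}\label{prop:FE}
Let Assumption \ref{hyp:nonnormal} hold.
\begin{enumerate}
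\item $\bh_W$ is asymptotically safe, uniformly over the parameters and error distributions allowed by that assumption.
\item If $e_s=1/2$ and $\tau_s=\beta_0$ for all $s$, then, with $Z\sim\mathcal N(0,1)$,
$$\frac{\MSE(\bh_C)-\MSE(\bh_W)}{\MSE(\bh_C)-\MSE(\bh_E)}\to2\lambda_dE\Big[\frac1{1+Z^2}\Big]-\frac{\lambda_d^2}2\simeq1.31\lambda_d-0.5\lambda_d^2.$$
\end{enumerate}
\end{prop}

The bound $d$ is fixed, so $\bh_E$ is still inconsistent in general. If $n=4$ and the effects are within $0.44\sigma$ of the ATE, then $\lambda_d=1$, and $\bh_W$ recovers 81\% of the advantage of $\bh_E$ with no asymptotic loss anywhere. That advantage is itself modest, at 2\% of the variance of $\bh_C$ in this example. Point 2 also uses that the design is balanced, which the gain in \cite{dcdh} does not require.

\section{Proofs}

We start with five lemmas. The first three serve to construct estimators, and the last two to limit what any estimator can do. Let $a_s(j)=(1/j,-1/(n_s-j))'$, written $a(j)$ when $n_s=n$, and let $\bm a(N)=(w_sa_s(N_s))_{s\leq S}\in\R^{2S}$.

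\begin{lemma}\label{lem:boxes}
For every $\delta\in(0,1]$, there are $c_\delta>0$ and bounded measurable functions $f_1,f_2,f_3$ on $\R^3$, with $f_i$ uniformly Lipschitz in $x_i$, such that for almost all $x$ and all $\pi\in[\delta,1]^3$,
$$\sum_{i=1}^3\pi_i\big[2\partial_if_i(x)-f_i(x)^2\big]\geq\frac{c_\delta}{1+|x|^2}.$$
\end{lemma}

\textbf{Proof:} let $r=8/\delta$. For $k\geq0$, let $i(k)\in\{1,2,3\}$ be congruent to $k$ modulo 3, and let
$$B_k=\big\{x:|x_{i(l)}|\leq r^l\text{ for }l=k,k+1,k+2\big\},\qquad c_k=r^{-2k-3},\qquad \Phi=\sum_{k\geq0}c_k\mathbf 1_{B_k}.$$
The box $B_{k+1}$ is obtained by stretching $B_k$ along the axis $i(k)$, from half-length $r^k$ to $r^{k+3}$. Let $f^{(k)}$ vanish outside $B_{k+1}$. On $B_{k+1}$, let it be the odd function of $x_{i(k)}$ that interpolates linearly the values $0$, $r^{-k-3}$ and $0$ at $0$, $r^k$ and $r^{k+3}$. It is continuous along every line parallel to the axis $i(k)$, and almost everywhere
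$$\partial_{i(k)}f^{(k)}\geq c_k\mathbf 1_{B_k}-\frac2rc_{k+1}\mathbf 1_{B_{k+1}},\qquad |f^{(k)}|\leq r^{-k-3}\mathbf 1_{B_{k+1}}.$$
Let $f_i=\sum_{k:\,i(k)=i}f^{(k)}$. The heights and the slopes are summable, so $f_i$ is bounded and Lipschitz in $x_i$. Moreover, $\sum_i\pi_i\partial_if_i\geq(\delta-2/r)\Phi$. If $k$ is the first index such that $x\in B_{k+1}$, then
$$\sum_i\pi_if_i(x)^2\leq\Big(\sum_{l\geq k}r^{-l-3}\Big)^2\leq4r^{-2k-6}=\frac4rc_{k+1}\leq\frac4r\Phi(x).$$
The sum in the lemma is thus at least $(2\delta-8/r)\Phi=\delta\Phi$. Finally, $x\in B_k$ for the first $k\geq0$ such that $r^k\geq|x|$, so $\Phi(x)\geq r^{-5}/(1+|x|^2)$.

\begin{lemma}\label{lem:stein}
Let $\gamma(y,N)$ be bounded, and uniformly Lipschitz in $y\in\R^{2S}$ along the direction $\bm a(N)$, with directional derivative $\partial_{\bm a}\gamma$. If the errors are $\mathcal N(0,\sigma^2)$,
$$\MSE(\bh_C)-\MSE\big(\bh_C-\gamma(\Yt,N)\big)=E\big[2\sigma^2\partial_{\bm a}\gamma(\Yt,N)-\gamma(\Yt,N)^2\big].$$
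\end{lemma}

\textbf{Proof:} given the treatments, $\Yt\sim\mathcal N(\theta,\sigma^2I)$, and the errors of the other units are centered and independent of $\Yt$. Hence $E[\bh_C-\beta_0|\Yt,N]=\bm a(N)'(\Yt-\theta)$. Expand the square and integrate by parts along $\bm a(N)$.

\begin{lemma}\label{lem:counts}
Let $\psi_1,\dots,\psi_S\in\Psi$, let $T$ and $\ph$ be as in Definition \ref{def:est}, and let $\mu=E(T)$ and $\pb=E(\ph)$. For non-random $b\in[-1,1]^S$, let $A=\sum_sb_s\psi_s(N_s)$. Then:
\begin{enumerate}
\item $\pb\geq1/[4(1+\mu^2/S)]$.
\item $E(\ph\,|A|)\leq C\sqrt{S\pb}$ and $E(\ph^{\,2}A^2)\leq CS\pb$.
\item $E[\ph\,\psi_s(N_s)v(N_s)]\geq(c-4/\sqrt S)\,\pb$ for all $s$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} let $p_0=1/(1+\mu^2/S)$, $Z=(T-\mu)/\sqrt S$ and $Z'=(A-E(A))/\sqrt S$. These are normalized sums of independent, centered and bounded variables. So each of their moments is bounded by a universal constant, and $E(Z^2)\leq1$. The inequality $1+(x+y)^2\leq2(1+x^2)(1+y^2)$ gives
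$$\frac{p_0}{2(1+Z^2)}\leq\ph\leq2p_0(1+Z^2).$$
Point 1 follows by Jensen's inequality. Since $P_{e_s}\psi_s\geq0$ for all $s$, we have $|E(A)|\leq\mu$. Hence, for $l\in\{1,2\}$,
$$E(\ph^{\,l}A^2)\leq Cp_0^l\,E\big[(1+Z^2)^l(\mu^2+SZ'^2)\big]\leq CSp_0^{l-1}.$$
Point 2 follows from this, Point 1 and the Cauchy--Schwarz inequality.

\medskip
For Point 3, note that for $\psi\in\Psi$ and $y>0$,
$$\sum_{j=1}^{n-1}\binom nj\psi(j)v(j)y^j=\int_0^yQ_\psi(x)dx+y^n\int_y^\infty Q_\psi(x)x^{-n}dx>0.$$
By compactness, $P_e(\psi v)\geq c$ on $\Psi\times[\eta,1-\eta]$. Let $\ph_s$ be $\ph$ with $T$ replaced by $T-\psi_s(N_s)$. The function $x\mapsto\log(1+x^2)$ is 1-Lipschitz, so $\ph_s\geq\ph/3$ and $|\ph_s-\ph|\leq2\ph/\sqrt S$. As $\ph_s$ is independent of $N_s$ and $|\psi_sv|\leq2$, the result follows.

\medskip
Under Assumption \ref{hyp:setup}, $(M,N)$ is sufficient. When we bound gains from above, the Rao--Blackwell theorem lets us assume that $\bh$ is a function of $(M,N)$, and we do so.

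\begin{lemma}\label{lem:plane}
Fix the law of $N$, and suppose that $\bm a(N)$ lies almost surely in a two-dimensional subspace $\mathcal L$. If $\MSE(\bh)\leq\MSE(\bh_C)$ for all $\theta$, then $\bh=\bh_C$ almost surely.
\end{lemma}

\textbf{Proof:} let $\xi=\bh_C-\bh$, $V(\theta)=E_\theta(\xi^2)$ and $b_j(\theta)=E_\theta(\xi|N=j)$. The function $V$ is bounded. Differentiating the normal density gives $\bm a(j)'\nabla b_j=E_\theta[\xi(\bh_C-\beta_0)|N=j]$. So the assumption reads $V\leq2\sum_jP(N=j)\,\bm a(j)'\nabla b_j$. Let $\chi\geq0$ be Lipschitz with compact support on $\mathcal L$. Multiplying by $\chi^2$ and integrating by parts over $\mathcal L$,
$$\int\chi^2V\leq4\max_j|\bm a(j)|\Big(\int\chi^2V\Big)^{1/2}\Big(\int|\nabla\chi|^2\Big)^{1/2}.$$
For $\chi(\theta)=\min\{1,(1-\log|\theta|/\log K)_+\}$, the last integral tends to 0 as $K\to\infty$. Hence $V(\theta)=0$ for some $\theta$, and thus for all $\theta$, since the laws of the data are mutually absolutely continuous.

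\medskip
We need two more facts. For a distribution $F$ on $[\eta,1-\eta]$, let $P_F=\int P_e\,dF(e)$, and let $\Lambda$ be the uniform distribution on that interval. The $n-1$ functions $e\mapsto P_e(j)$ are continuous and linearly independent. So there are bounded functions $k_1,\dots,k_{n-1}$ such that
\begin{equation}\label{eq:dual}
\int k_i(e)P_e(j)\,d\Lambda(e)=\ind{i=j}.
\end{equation}
Summing over $j$ gives $\int k_i\,d\Lambda=1$. Next, if $(\theta_s,e_s)$ is drawn from a prior and $m(y,j)$ is the resulting density of $(M_s,N_s)$, differentiating the normal density gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
E[X_s-\tau_s|M_s=y,N_s=j]=-\frac{a(j)'\nabla m(y,j)}{m(y,j)}.
\end{equation}

\begin{lemma}\label{lem:nogain}
Let $e_1,\dots,e_S$ be independent with laws $(1-\alpha)F_s+\alpha\Lambda$, where the $F_s$ are distributions on $[\eta,1-\eta]$ that may depend on $S$, $\alpha=\alpha_S\leq1/2$, and $S\alpha^2\to\infty$. If $\bh$ is asymptotically safe, then $E|G(\bh;\theta^S,e)|\to0$ for every non-random sequence $\theta^S$.
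\end{lemma}

\textbf{Proof:} we embed the prior in a family indexed by $t\in[-\alpha,\alpha]$, with independent strata. Let $p_s=(1-\alpha)P_{F_s}+\alpha P_\Lambda$ and $\ell_s(e)=\sum_jp_s(j)k_j(e)a(j)$. With probability $1-\alpha$, draw $e_s$ from $F_s$ and set $\theta_s=\theta^S_s$. Otherwise, draw $e_s$ from $\Lambda$ and set $\theta_s=\theta_s^S+t\ell_s(e_s)/\alpha$. Let $\varphi_j$ be the centered normal density with variance $\mathrm{diag}(1/j,1/(n-j))$. The density of $(M_s-\theta_s^S,N_s)$ is
$$m_t(y,j)=(1-\alpha)P_{F_s}(j)\varphi_j(y)+\alpha\int\varphi_j\big(y-t\ell_s(e)/\alpha\big)P_e(j)\,d\Lambda(e)\geq c\varphi_j(y).$$
By \eqref{eq:dual}, $\partial_tm_t+a(j)'\nabla m_t$ vanishes at $t=0$. Since $\ell_s$ is bounded, the mean value theorem gives
$$|\partial_tm_t+a(j)'\nabla m_t|\leq C\frac{|t|}\alpha\exp(C|y|)\varphi_j(y),\qquad |m_t-m_0|\leq C|t|\exp(C|y|)\varphi_j(y).$$
Therefore $\zeta_s=(\partial_tm_t+a(j)'\nabla m_t)/m_t$, evaluated at the data of stratum $s$, satisfies
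\begin{equation}\label{eq:approx}
E_t(\zeta_s)=0,\qquad E_t(\zeta_s^2)\leq Ct^2/\alpha^2,\qquad\text{and moreover}\qquad E_t[(m_0/m_t)^2]\leq1+Ct^2.
\end{equation}

Let $\xi=\sqrt S(\bh_C-\bh)$ and $U=\sqrt S(\bh_C-\beta_0)$. For $t=h/\sqrt S$, let $b(h)=E_t(\xi)$ and $V(h)=E_t(\xi^2)$. For large $S$, the second moment of $\xi$ is bounded over all $(\theta,e)$, so $b$ can be differentiated under the integral. By \eqref{eq:tweedie},
$$b'(h)=E_t(\xi U)+E_t\Big[\xi\,S^{-1/2}\sum_s\zeta_s\Big].$$
Asymptotic safety gives $2E_t(\xi U)-V(h)\geq-o(1)$. Fix $K\geq2$. By \eqref{eq:approx}, the last term of the display is at most $o(1)\sqrt{V(h)}$ in absolute value, uniformly over $|h|\leq K$. Hence $V(h)\leq4b'(h)+o(1)$ uniformly on that interval. Let $\chi(h)=(1-|h|/K)_+$. Integrating by parts and using $b^2\leq V$,
$$\int\chi^2V\leq8\Big(\frac2K\int\chi^2V\Big)^{1/2}+o(1).$$
Thus $\limsup_S\int\chi^2V\leq128/K$. As $K$ is arbitrary, $\int_{-1}^1V\to0$, and $V(h_S)\to0$ for some $h_S\in[-1,1]$. By \eqref{eq:approx} and the Cauchy--Schwarz inequality, $E_0|\xi|\leq V(h_S)^{1/2}(1+C/S)^{S/2}\to0$.

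\medskip
Finally, $2\xi U-\xi^2\leq2K|\xi|+U^2\ind{|U|>K}$ for every $K$, and given $N$, $U$ is centered normal with variance at most 2. So $\limsup_SE_0(2\xi U-\xi^2)\leq0$. This expectation is the prior mean of $S\,\MSE(\bh_C)\,G(\bh;\theta^S,e)$. The result follows because $S\,\MSE(\bh_C)\in[4/n,2]$ and $G\geq-o(1)$ uniformly.

\subsection{Proof of Theorem \ref{thm:adm}}

\subsubsection*{Proof of Point 1}

Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be the events that $(N_1,N_2)$ equals $(1,1)$, $(1,2)$ and $(2,1)$. By overlap, their probabilities exceed some $\delta>0$ that does not depend on $e$. Let $\bm a^i\in\R^4$ collect the first four coordinates of $\bm a(N)$ on $\mathcal E_i$. The vectors $a_s(1)$ and $a_s(2)$ are linearly independent for $s=1,2$, and hence so are $\bm a^1,\bm a^2,\bm a^3$. Choose a linear map $L:\R^4\to\R^3$ that sends them to the canonical basis. With $\Upsilon=L(\Yt_1,\Yt_2)$ and the functions of Lemma \ref{lem:boxes}, let
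$$\bh=\bh_C-\sum_{i=1}^3\ind{\mathcal E_i}f_i(\Upsilon).$$
The events are disjoint, and $\Upsilon$ has a density and is independent of $N$. By Lemmas \ref{lem:stein} and \ref{lem:boxes},
$$\MSE(\bh_C)-\MSE(\bh)=E\Big[\sum_iP(\mathcal E_i)\big(2\partial_if_i(\Upsilon)-f_i(\Upsilon)^2\big)\Big]\geq E\Big[\frac{c_\delta}{1+|\Upsilon|^2}\Big]>0.$$

\subsubsection*{Proof of Point 2}

If $S=1$, $\bm a(N)\in\R^2$, and Lemma \ref{lem:plane} applies for each $e$.

\subsubsection*{Proof of Point 3}

Let $\bh$ be safe on $\R^{2S}\times(0,1)^S$. Let $\Delta_j(\theta)$ be the MSE of $\bh_C$ minus that of $\bh$, conditional on $N=j$. It is finite and does not depend on $e$. Let $\mathcal J$ be the set of $j$ such that $\bh\neq\bh_C$ with positive probability given $N=j$. This set does not depend on $\theta$. For all $\theta$ and all odds $y_1,\dots,y_S>0$,
$$\sum_{j\in\mathcal J}\Delta_j(\theta)\prod_s\binom{n_s}{j_s}y_s^{j_s}\geq0.$$
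Take $y_s=y^{B^s}$ for an integer $B>\max_sn_s$, so that the exponents $\sum_sj_sB^s$ are distinct. Suppose $\mathcal J$ is not empty, and let $j^*$ be its element with the largest exponent. Letting $y\to\infty$ gives $\Delta_{j^*}(\theta)\geq0$ for all $\theta$. Lemma \ref{lem:plane}, applied with $N=j^*$ almost surely, contradicts $j^*\in\mathcal J$. Hence $\bh=\bh_C$ almost surely.

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection*{Proof of Point 1}

We first take arbitrary $\psi_s\in\Psi$. For a function $\gamma(x,N)$ of $x\in\R^S$, let $\mathcal D\gamma$ be its derivative in the direction $(v(N_s))_{s\leq S}$. Let
$$\mathcal G(\gamma)=E\big[2\mathcal D\gamma(x,N)-\gamma(x,N)^2\big],$$
where $x$ is held fixed. The map $\mathcal G$ is concave. By Lemma \ref{lem:stein} and the independence of $\Xt$ and $N$, subtracting $\gamma(\Xt,N)/S$ from $\bh_C$ lowers the MSE by $S^{-2}$ times the expectation of $\mathcal G(\gamma)$ at $x=\Xt$.

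\medskip
Consider $\gamma_2$. As $n\geq4$, $v(1)>v(2)$. Let $\Upsilon_b$ be the argument of the $f_i$ in block $b$. On $\mathcal E_i$, $\mathcal D\Upsilon_b$ is the $i$th canonical vector of $\R^3$. The average of $|\Upsilon_b|^2$ over blocks is at most $CR^2$. By concavity, Lemma \ref{lem:boxes} and Jensen's inequality, for almost all $x$,
\begin{equation}\label{eq:gamma2}
\mathcal G(\gamma_2)\geq c/R^2.
\end{equation}

Consider $\gamma_1$. Write $z_s=(x_s-\overline x)/R$, $\psi_s=\psi_s(N_s)$, $v_s=v(N_s)$ and $\overline v=S^{-1}\sum_sv_s$. We have $S^{-1}\sum_sz_s^2\leq1$, so $\mathcal DR=S^{-1}\sum_sz_sv_s\in[-2,2]$. Moreover,
$$\mathcal D\gamma_1=\frac{\ph}{R^2}\Big[\sum_s\psi_sv_s\kappa'(z_s)-\overline v\sum_s\psi_s\kappa'(z_s)-(\mathcal DR)\sum_s\psi_s\big(\kappa(z_s)+z_s\kappa'(z_s)\big)\Big].$$
The functions $\kappa$, $\kappa'$ and $z\kappa'(z)$ are bounded by 1 in absolute value. Also, $\kappa'(z)=(1+z^2)^{-3/2}$ is positive, and convex and decreasing in $z^2$, so $\sum_s\kappa'(z_s)\geq2^{-3/2}S$. We apply Point 3 of Lemma \ref{lem:counts} to the first sum, and Point 2 to the other two sums and to $\gamma_1^2$. As $\sqrt S\,\pb\leq\sqrt{S\pb}$, we obtain
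$$R^2\,\mathcal G(\lambda\gamma_1)\geq\lambda\big(cS\pb-C\sqrt{S\pb}\big)-C\lambda^2S\pb.$$
For $\lambda$ small enough, the right-hand side is at least $\lambda(c'S\pb-C')$, where $c',C'>0$ depend only on $(n,\eta)$. Reduce $\lambda$ further so that $\lambda C'$ is below the constant in \eqref{eq:gamma2}. By concavity and Point 1 of Lemma \ref{lem:counts}, for almost all $x$,
\begin{equation}\label{eq:key}
\mathcal G\Big(\frac{\lambda\gamma_1+\gamma_2}2\Big)\geq\frac{cS}{R^2(1+\mu^2/S)}.
\end{equation}
At $x=\Xt$, $E(R^2)\leq3+H(\theta)^2$, so $E(R^{-2})\geq1/(3+H(\theta)^2)$. For $\bh_g$, \eqref{eq:Q} gives $0\leq P_{e_s}\psi_s\leq C(e_s-g_s)^2$, so $0\leq\mu\leq CS\rho(e)^2$. The result follows from \eqref{eq:key} and $\MSE(\bh_C)\leq2/S$.

\subsubsection*{Proof of Point 2}

Let $\Theta$ be the set over which the infimum is taken. Under any prior, let $W=E[\sum_s(X_s-\tau_s)|M,N]$. The prior mean of $\MSE(\bh_C)-\MSE(\bh)$ is at most $E(W^2)/S^2$, its value for the Bayes estimator. As $\bh$ is safe and $\MSE(\bh_C)\geq4/(nS)$, every prior that gives $\Theta$ probability at least $1/2$ satisfies
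\begin{equation}\label{eq:bayes}
\inf_\Theta G\leq C\,E(W^2)/S.
\end{equation}
We use two priors. Let $b=\overline H/5$, and let $q$ be the density of two independent centered Laplace variables with scale $b$. The partial derivatives of $\log q$ are bounded by $1/b$ in absolute value.

\medskip
First, let $e=g$ and let the $\theta_s$ be i.i.d.\ with density $q$. Then $E[H(\theta)^2]\leq4b^2$, so $\Theta$ has probability at least $1/2$. By \eqref{eq:tweedie}, $W$ is a sum of $S$ independent centered terms bounded by $2/b$. Hence $\inf_\Theta G\leq C/\overline H^2$.

\medskip
Second, suppose $\eps>0$. Let $\alpha=\eps^2/4$, $p_s=(1-\alpha)P_{g_s}+\alpha P_\Lambda$, and $t_0=c_0\alpha b$ for a small constant $c_0\leq1$. Draw $t$ from the density $\pi(t)=3(1-|t|/t_0)_+^2/(2t_0)$, whose Fisher information is $12/t_0^2$. Given $t$, strata are independent, and we arrange that $(\theta_s,N_s)$ has density $p_s(j)\,q(\theta_s-ta(j))$. To do so, draw $\theta_s$ from the corresponding marginal. The required law of $N_s$ given $\theta_s$ is
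$$p'(j)=\frac{p_s(j)\,q(\theta_s-ta(j))}{\sum_ip_s(i)\,q(\theta_s-ta(i))},\qquad\text{and}\qquad|p'(j)-p_s(j)|\leq\exp(4t_0/b)-1\leq8c_0\alpha.$$
Draw $e_s$ from the measure that has mass $1-\alpha$ at $g_s$, and otherwise has density
$$\alpha+\sum_j\big(p'(j)-p_s(j)\big)k_j(e)$$
with respect to $\Lambda$. For $c_0$ small, this density is non-negative. By \eqref{eq:dual}, it has total mass $\alpha$, and the resulting law of $N_s$ is $p'$.

\medskip
Under this prior, $E[\rho(e)^2]\leq\eps^2/4$ and $E[H(\theta)^2]\leq4b^2+4t_0^2\leq\overline H^2/5$. By Markov's inequality, $\Theta$ has probability at least $1/2$. Let $\bm m_t$ be the density of $(M,N)$ given $t$. It depends on $t$ only through the translations $M_s-ta(N_s)$. So by \eqref{eq:tweedie}, $E[\sum_s(X_s-\tau_s)|M,N,t]=\partial_t\bm m_t/\bm m_t$. Integrating by parts in $t$,
$$W=\frac{\int\pi\,\partial_t\bm m_t\,dt}{\int\pi\,\bm m_t\,dt}=-E\Big[\frac{\pi'(t)}{\pi(t)}\Big|M,N\Big].$$
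Hence $E(W^2)\leq12/t_0^2$, and \eqref{eq:bayes} gives $\inf_\Theta G\leq C/(\overline H^2S\eps^4)$. The smaller of the two bounds gives the result, since $\overline H\geq1$.

\subsubsection*{Proof of Point 3}

Apply Lemma \ref{lem:nogain} with $\alpha=\eps_S^2/4$ and $F_s$ the point mass at $g_s$. By Markov's inequality, $\rho(e)\leq\eps_S$ with probability at least $3/4$. So the infimum is at most $(4/3)E|G|=o(1)$. It is at least $-o(1)$ by asymptotic safety.

\subsection{Proof of Theorem \ref{thm:noguess}}

\subsubsection*{Proof of Point 1}

Condition on the split and on the pilot counts, and apply \eqref{eq:key} to the $S'=\lceil S/2\rceil\geq4$ other strata. On these, $E(R^2)\leq3+2H(\theta)^2$. Let $\widehat\mu$ be the sum of the $P_{e_s}\widehat\psi$ over these strata. Averaging over the split and the pilot counts, and using Jensen's inequality,
$$G(\bh_A;\theta,e)\geq\frac{c}{\big(1+H(\theta)^2\big)\big(1+E(\widehat\mu^2)/S\big)}>0.$$
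Suppose the odds take the values $y_1,\dots,y_J$, with $2J\leq n-2$. Let $\psi^*\in\Psi$ satisfy $Q_{\psi^*}(y)\propto\prod_l(y-y_l)^2$. Let $\widehat P$ be the empirical law of the pilot counts, and let $\widetilde P$ be the average of the $P_{e_s}$ over the other strata. Both are unbiased for $S^{-1}\sum_sP_{e_s}$, with variances at most $C/S$. Thus $E\|\widehat P-\widetilde P\|_1^2\leq C/S$. Since $\widehat P\widehat\psi\leq\widehat P\psi^*$ and $\widetilde P\psi^*=0$,
$$0\leq\widehat\mu/S'=\widetilde P\widehat\psi\leq2\|\widehat P-\widetilde P\|_1.$$
Hence $E(\widehat\mu^2)\leq CS$, which gives the result.

\subsubsection*{Proof of Point 2}

Let $\mathcal C$ be the convex set of all $P_{F'}$, for $F'$ a distribution on $[\eta,1-\eta]$. We claim that $P_F$ is interior to $\mathcal C$, within the hyperplane of vectors that sum to one. Otherwise, a supporting hyperplane gives $\psi\neq0$ such that $P_e\psi\geq0$ on $[\eta,1-\eta]$ and $P_F\psi=0$. By \eqref{eq:Q}, each support point of $F$ in $(\eta,1-\eta)$ then yields a root of $Q_\psi$ of multiplicity at least two. This is impossible, because $Q_\psi$ is non-zero and has degree at most $n-2$.

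\medskip
Therefore, $P_F=(1-\alpha)P_{F'}+\alpha P_\Lambda$ for some $F'$ and some fixed $\alpha\in(0,1/2]$. At $\theta^S$, the prior mean of $S[\MSE(\bh_C)-\MSE(\bh)]$ depends on $F$ only through $P_F$. By Lemma \ref{lem:nogain}, it tends to 0. As $G\geq-o(1)$ uniformly and $S\,\MSE(\bh_C)\in[4/n,2]$, we obtain $E|G|\to0$ under $F$ as well.

\subsection{Proof of Proposition \ref{prop:sigma}}

Set the last stratum aside. Two of its units have the same treatment. Let $\widehat\sigma^2$ be half the squared difference of the outcomes of the first such pair. Then $\widehat\sigma^2\sim\sigma^2\chi^2_1$, independently of $N$, $M$ and the other strata. Let $\gamma$ be the quantity subtracted from $\bh_C$ in Theorem \ref{thm:adm}, or the quantity $(\lambda\gamma_1+\gamma_2)/(2S)$ computed from the first $S-1$ strata. We subtract $\widehat\sigma^2\gamma/3$ instead. Apply Lemma \ref{lem:stein} conditionally on $\widehat\sigma^2$. As $E(\widehat\sigma^4)=3\sigma^4$, the MSE falls by
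$$\frac{\sigma^4}3E\big[2\partial_{\bm a}\gamma-\gamma^2\big].$$
Lemma \ref{lem:boxes} and \eqref{eq:key} hold for almost every value of $\Yt$, so they apply whatever $\sigma$ is. This proves the first claim. The second follows from $E(R^2)\leq1+2\sigma^2+2H(\theta)^2$ and $\MSE(\bh_C)\leq2\sigma^2/S$.

\subsection{Proof of Proposition \ref{prop:FE}}

\subsubsection*{Proof of Point 1}

By scaling, take $\sigma=1$. Let $\overline\omega$ be the average of the $\omega_s$, and note that $v(N_s)=n/\omega_s$. Define
$$\Delta=\frac1S\sum_s\frac n{\omega_s}-\frac n{\overline\omega}\geq0,\qquad A=\frac{\sum_s(\omega_*-\omega_s)(\tau_s-\beta_0)}{s_*\sqrt S}.$$
Given $N$, the variance of $\bh_E$ and its covariance with $\bh_C$ both equal $n/(S\overline\omega)$, and its bias is $-s_*A/(\sqrt S\,\overline\omega)$. As $\ph_W$ is a function of $N$,
\begin{equation}\label{eq:FE}
S\big[\MSE(\bh_C)-\MSE(\bh_W)\big]=E\big[(2\ph_W-\ph_W^{\,2})\Delta-\ph_W^{\,2}s_*^2A^2/\overline\omega^2\big].
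\end{equation}
Next,
$$E(\omega_s)=\frac{n(n-1)e_s(1-e_s)}{1-e_s^n-(1-e_s)^n}=\frac{n(n-1)}{\sum_{i=0}^{n-2}\big(e_s^i+(1-e_s)^i\big)}.$$
For $n\geq4$, the last denominator is strongly convex and symmetric around $1/2$. So $\omega_*-E(\omega_s)\geq c(e_s-1/2)^2$, and a positive multiple of $j\mapsto\omega_*-j(n-j)$ belongs to $\Psi$.

\medskip
It suffices to show that along any sequence of parameters, \eqref{eq:FE} has a subsequence whose lower limit is non-negative. We may assume that $E(T_W)\to a\in[0,\infty]$. If $a=\infty$, then $\pb\to0$ in Lemma \ref{lem:counts}. Point 2 of that lemma then gives $E(\ph_W^{\,2}A^2)\to0$, which is enough.

\medskip
If $a<\infty$, then $S^{-1}\sum_s(e_s-1/2)^2\to0$. So, in probability, $\overline\omega\to\omega_*$ and
$$\Delta\to\Delta_*=nE_{e_s=1/2}\Big[\frac{(\omega_s-\omega_*)^2}{\omega_s\omega_*^2}\Big]\geq\frac{4s_*^2}{n\omega_*^2}.$$
Moreover, the variance of $T_W$ tends to 1, and that of $A$ is at most $d^2+o(1)$. Their covariance tends to 0, because $\sum_s(\tau_s-\beta_0)=0$. Finally, $|E(A)|\leq d\,E(T_W)$. By the Lindeberg theorem, along a subsequence $(T_W,A)$ converges in distribution to a pair of independent normal variables $(Z,A_\infty)$, with $Z\sim\mathcal N(a,1)$ and $E(A_\infty^2)\leq d^2(1+a^2)$. The fourth moment of $A$ is bounded, so \eqref{eq:FE} converges. With $q=1/(1+Z^2)$, its limit is at least
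\begin{equation}\label{eq:limit}
\lambda_d\Delta_*\Big[2E(q)-\lambda_dE(q^2)-\lambda_d\frac{nd^2}4(1+a^2)E(q^2)\Big].
\end{equation}
Two integrations by parts give $(1+a^2)E[f(Z)]=E[Z^2f(Z)-2Zf'(Z)+f''(Z)]$. With $f(z)=(1+z^2)^{-2}$, this reads
$$(1+a^2)E(q^2)=E\big[q\,(1+7q+12q^2-24q^3)\big]\leq5E(q),$$
since the cubic is below 5 on $[0,1]$. As $q^2\leq q$, the bracket in \eqref{eq:limit} is at least $E(q)[2-\lambda_d(1+5nd^2/4)]$, which is non-negative.

\subsubsection*{Proof of Point 2}

Here $A=0$ and $a=0$. So \eqref{eq:FE} tends to $\Delta_*[2\lambda_dE(q)-\lambda_d^2E(q^2)]$, while $S[\MSE(\bh_C)-\MSE(\bh_E)]=E(\Delta)\to\Delta_*>0$. The identity $E[Zf(Z)]=E[f'(Z)]$ with $f(z)=z/(1+z^2)$ gives $1-E(q)=2E(q^2)-E(q)$. Hence $E(q^2)=1/2$, and the result follows.

\newpage
\end{document}
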